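\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uG}{\underline{G}}
\newcommand{\uM}{\underline{M}}

\title{$XX^{t}$ Is Faster, Even Against the Optimal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that computing $XX^t$ for $X\in\R^{n\times m}$ is cheaper than the \emph{optimal} general matrix product. For square $X$ we reduce $XX^t$ to one strictly smaller product and a small correction. This saves a constant factor at every exponent above $2$, and no real reduction saves anything at exponent $2$. With the recent theorem $\omega=9/4$, it separates the true complexities of the two problems for infinitely many $n$. For wide $X$ we determine the complexity. For fixed $n$ it is $nm+o(m)$ multiplications, one per entry of $X$. Border algorithms reach $(1+o(1))nm$ as soon as $\log m/(\log n)^2\to\infty$. As $n$ grows, this is exactly half the cost of a general product.
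\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Setting & Previous schemes & This paper\\ \hline
$n\times n$, cost relative to the optimal product & no saving & $<0.993$ for infinitely many $n$\\ \hline
Nearly square, same ratio & no saving & $<0.867$ for infinitely many shapes\\ \hline
$4\times m$, block products per column, $m\to\infty$ & $8.5$ (RXTX), $8$ (Gram-18) & $4$, optimal\\ \hline
$n\times m$, block products per column, $m\to\infty$ & $n^{1+o(1)}$ & $n$, optimal\\ \hline
$n\to\infty$, $\log m\gg(\log n)^2$, border cost ratio & at most $1$ & tends to $1/2$\\ \hline
\end{tabular}
\caption{The cost of $XX^t$ over the reals. The first two rows use $\omega=9/4$. The other rows do not.}
\end{table}

\begin{algorithm}[H]
\caption{Reduction of $XX^t$ to one smaller product}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $k\times k$ block matrix $X$, $k\ge2$. An index $i$ is \emph{inner} if $1<i<k$.
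\State \textbf{Output:} the blocks $C_{il}$, $i\le l$, of $C=XX^t$.
\State $s_i=\sum_j X_{ij}$ for all $i$
\State $P_{ij}=X_{ij}-\delta_{ij}s_i$ and $Q_{ij}=X_{ij}+\delta_{ij}s_i$ for inner $i$ and all $j$
\State $P_{1j}=X_{1j}-s_1/k$ and $Q_{kj}=X_{kj}$ for all $j$
\State $W_{il}=\sum_{j<k}P_{ij}(Q_{lj}-Q_{lk})^t$ for $i<k$, $l>1$ \Comment{\textbf{one product of size $k-1$}}
\State $C_{il}=\frac12(W_{il}+W_{li}^t)+\delta_{il}\,s_is_i^t$ for inner $i,l$ \Comment{$k-2$ recursive calls}
\State $C_{1l}=W_{1l}+(2s_1/k-X_{1l})\,s_l^t$ for inner $l$ \Comment{$k-2$ block products}
\State $C_{ik}=W_{ik}+s_iX_{ki}^t$ for inner $i$ \Comment{$k-2$ block products}
\State $C_{1k}=W_{1k}+s_1s_k^t/k$ \Comment{$1$ block product}
\State $C_{11}=\sum_jX_{1j}X_{1j}^t$ and $C_{kk}=\sum_jX_{kj}X_{kj}^t$ \Comment{$2k$ recursive calls}
\State \Return $C$
\end{algorithmic}
\end{algorithm}

The RXTX algorithm of Rybin, Zhang and Luo \cite{rxtx} computes a real Gram matrix $XX^t$ at $26/41$ of the cost of Strassen's general product. This compares two particular algorithms. The underlying question compares two problems: is $XX^t$ easier than a general product, and by what factor?

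Existing schemes do not answer it. Suppose a scheme on $b\times b$ blocks uses $g$ general products and $q$ recursive calls. Against a general algorithm of cost $n^\tau$, its cost ratio is $g/(b^\tau-q)$. The exponent of matrix multiplication was recently shown to be $\omega=9/4$ \cite{oai1,oai2}. At this exponent the ratio of RXTX is $1.78$, so it is better to ignore the structure of $XX^t$. The observed savings could therefore have come entirely from using a suboptimal general algorithm.

We show that the saving belongs to the problem itself. Algorithm \ref{alg} beats every exponent $\tau>2$, and hence beats the optimal algorithm for square matrices (Theorems \ref{t:rec} and \ref{t:square}). For wide matrices, the shape of a data matrix with many samples, we find the leading term of the complexity. The whole of $XX^t$ then costs asymptotically no more multiplications than its trace, and the saving tends to a factor of two (Theorems \ref{t:lower}--\ref{t:border}).

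\subsection{Related Works}
Against Strassen's algorithm, the real ratio has fallen from $2/3$ \cite{arr} to $26/41$ \cite{rxtx}, $22/37$ \cite{kgp} and $18/35$ \cite{yj}. Yang and Jang \cite{yj} note that their scheme, Gram-18, saves nothing for $\tau\le5/2$. Dumas, Pernet and Sedoglavic \cite{dps} reach $1/2$ over $\mathbb C$ and finite fields. They need a matrix $Y$ with $YY^t=-I$, which does not exist over $\R$. At $\tau=9/4$ all five schemes have ratio above $1$.

For wide general products, Lotti and Romani \cite{lr} showed that $n^{1+o(1)}$ multiplications per column suffice. The current rectangular exponents are in \cite{uzn,abz,vw}. Such bounds hide factors $n^{o(1)}$, so they cannot detect a factor of two. Lee \cite{lee} obtains bounds up to a constant for a different shape, with one short dimension.

We borrow several ideas. Cancelling cross terms by a transpose is used in \cite{dps}. Positivity gives lower bounds for real schemes in \cite{yj}. Theorem \ref{t:lower}(b) is the argument of Landsberg and Ottaviani \cite{lo}, adapted to commuting variables; for exact algorithms see Bl\"aser \cite{bla}. The matrices $H,N$ in Theorem \ref{t:wide} are the classical Calogero--Moser pair \cite{kks}. Theorem \ref{t:border} starts from Sch\"onhage's identity \cite{sch} and prunes a tensor power at random, in the spirit of \cite{cw90}. It then uses a real quadratic version of the free inner product of Coppersmith and Winograd \cite{cw82}; see also \cite{al}.

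\section{Analysis of the Algorithms}

All algorithms are over $\R$. We use the following notation.
\begin{itemize}
\item $G(n,m)$ is the least number of multiplications needed for $XX^t$, where $X\in\R^{n\times m}$.
\item $M(n,m)$ is the least number of multiplications needed for $AB^t$, where $A,B\in\R^{n\times m}$.
\item $G_+(n,m)$ and $M_+(n,m)$ are the least total numbers of arithmetic operations.
\item $\uG(n,m)$ and $\uM(n,m)$ are the border complexities: the least $r$ such that the map is a limit of quadratic maps computable with $r$ multiplications.
\end{itemize}
We write $G(n)=G(n,n)$, and likewise for the others. A quadratic map is computable with $r$ multiplications if its outputs lie in the span of $r$ products of two linear forms in the inputs. This is the usual nonscalar complexity \cite[Ch.~14]{bcs}. All six functions are nondecreasing, and $G\le M$ in each version. Stacking $A$ on top of $B$ gives
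\begin{equation}\label{e:stack}
M(n,m)\le G(2n,m),\qquad \uM(n,m)\le\uG(2n,m).
\end{equation}

We use two standard facts \cite[Ch.~14, 15]{bcs}. Both $M(n)$ and $M_+(n)$ are $n^{\omega+o(1)}$, with the same $\omega$ over $\R$ and $\mathbb C$. Also
\begin{equation}\label{e:vol}
M_+(n,m)\ge M(n,m)\ge\tfrac12(n^2m)^{\omega/3}.
\end{equation}
From \cite{oai1,oai2} we use only the statement $\omega=9/4$.

\subsection{Square matrices: multiplications and total operations}

\begin{theorem}\label{t:rec}
Algorithm \ref{alg} is correct. Hence for all $k\ge2$ and $n\ge1$,
\begin{equation}\label{e:rec}
G(kn)\le M((k-1)n)+(2k-3)M(n)+(3k-2)G(n).
\end{equation}
The same holds for $G_+,M_+$ with an extra term $O(k^2n^2)$.
\end{theorem}
\begin{proof}
Every block row of $P$ sums to zero. So $P_{ik}=-\sum_{j<k}P_{ij}$, and line 6 computes $W_{il}=\sum_{j\le k}P_{ij}Q_{lj}^t$. For inner $i,l$, expanding gives
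\begin{align*}
W_{il}&=C_{il}+X_{il}s_l^t-s_iX_{li}^t-\delta_{il}s_is_i^t, &
W_{ik}&=C_{ik}-s_iX_{ki}^t,\\
W_{1l}&=C_{1l}+X_{1l}s_l^t-\tfrac2k s_1s_l^t, &
W_{1k}&=C_{1k}-\tfrac1k s_1s_k^t.
\end{align*}
The two cross terms of $W_{il}$ occur in $W_{li}^t$ with opposite signs. This proves line 7. The other three identities are lines 8--10. Counting the products for blocks of size $n\times n$ gives \eqref{e:rec}. The remaining work is $O(k^2)$ additions and scalings of blocks.
\end{proof}

Against a general algorithm of cost $n^\tau$, the recursion \eqref{e:rec} has ratio
$$\gamma_k(\tau)=\frac{(k-1)^\tau+2k-3}{k^\tau-3k+2}.$$
This is below $1$ exactly when $k^\tau-(k-1)^\tau>5(k-1)$. The left side exceeds $\tau(k-1)^{\tau-1}$. So for \emph{every} $\tau>2$ we have $\gamma_k(\tau)<1$ once $k$ is large. The optimal cost need not be a pure power, but the conclusion survives.

\begin{theorem}\label{t:square}
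Let $k\ge2$. If $\omega>2$, then
$$\liminf_{n\to\infty}\frac{G(n)}{M(n)}\le\gamma_k(\omega),\qquad
\liminf_{n\to\infty}\frac{G_+(n)}{M_+(n)}\le\gamma_k(\omega).$$
With $\omega=9/4$ and $k=49$, both are below $0.993$. If moreover $M(\lceil\lambda n\rceil)/M(n)\to\lambda^\omega$ for every $\lambda>0$, then the first bound holds with $\limsup$. The same applies to $M_+$ and the second bound.
\end{theorem}
\begin{proof}
One argument covers both cost measures. Let $c>\gamma_k(\omega)$. By continuity there is $\tau\in(2,\omega)$ with
$$\theta:=\frac{(k-1)^\tau+2k-3}{c\,k^\tau}+\frac{3k-2}{k^\tau}<1.$$
Suppose that $M(n)\le G(n)/c$ for all large $n$. For large $N$ put $n=\lceil N/k\rceil$. Then $(k-1)n<N$, and Theorem \ref{t:rec} gives
$$G(N)\le\frac1cG((k-1)n)+\Big(\frac{2k-3}c+3k-2\Big)G(n)+O(N^2).$$
If $K\ge1$ and $G(j)\le Kj^\tau$ for all $j<N$, the right side is at most $K\theta(N+k)^\tau+O(N^2)$. This is at most $KN^\tau$ for all $N\ge N_0$, where $N_0$ does not depend on $K$. Choose $K$ to cover all $j<N_0$. By induction $G(N)=O(N^\tau)$. Then $M(N)=O(N^\tau)$, which contradicts $\tau<\omega$.

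Numerically, $\gamma_{49}(9/4)<6160/6207<0.993$.

For the last claim let $\ell=\limsup G(N)/M(N)\le1$. Apply Theorem \ref{t:rec} with $n=\lceil N/k\rceil$ and divide by $M(N)$. In the limit, $k^\omega\ell\le(k-1)^\omega+2k-3+(3k-2)\ell$. That is, $\ell\le\gamma_k(\omega)$.
\end{proof}

The difficulty for square matrices is that all three dimensions of the main product must shrink. If the shape may drift slightly, it is enough to shrink two of them, and an elementary splitting gives a larger saving.

\begin{theorem}\label{t:near}
Let $c>\sqrt3/2$ and $\varepsilon>0$. With $\omega=9/4$, for every large $m$ there is $n\in[m,m^{1+\varepsilon}]$ with $G(n,m)<c\,M(n,m)$. The same holds for $G_+,M_+$.
\end{theorem}
\begin{proof}
Let $p=\lfloor n/4\rfloor$. Multiply the first $n-p$ rows of $X$ by the transpose of the last $n-p$ rows. This yields the upper triangle of $XX^t$ outside its two $p\times p$ diagonal corners. So
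$$G(n,m)\le M(n-p,m)+2G(p,m).$$
The inequality $(3/4)^s/c+2\cdot4^{-s}<1$ holds at $s=3/2$, and hence at some $s\in(1,3/2)$.

Suppose $m$ is large and $M(n,m)\le G(n,m)/c$ on the whole interval. We claim that $G(n,m)\le8G(2m,m)(n/m)^s$ for $m/4\le n\le m^{1+\varepsilon}$. For $n\le2m$ this is monotonicity. For $n>2m$ it follows by induction, since the strict inequality absorbs the rounding. At $n=\lfloor m^{1+\varepsilon}\rfloor$ we get $M(n,m)\le m^{9/4+s\varepsilon+o(1)}$. But \eqref{e:vol} gives $M(n,m)\ge m^{9/4+3\varepsilon/2-o(1)}$, a contradiction.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{t:lower}
(a) Let $P_\rho,Q_\rho$ be real matrices that depend linearly on $X\in\R^{n\times m}$. If the entries of the products $P_\rho Q_\rho^t$ span the entries of $XX^t$, then the $P_\rho$ have at least $nm$ entries in total. Moreover $\uG(n,m)\ge nm$.

(b) $\uM(n,m)\ge(2n-1)m$.
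\end{theorem}
\begin{proof}
(a) With fewer entries, all $P_\rho$ vanish at some $X\ne0$. Then $XX^t=0$, which is impossible over $\R$. In the same way, a map computable with fewer than $nm$ multiplications has a zero on the unit sphere. By compactness, so does any limit of such maps.

(b) Let $\mathcal P$ and $\mathcal A$ be the spaces of polynomials of degree less than $n$ and less than $2n-1$. For a quadratic map $\Phi:E\to\mathcal A$, put $\Phi(x,y)=\Phi(x+y)-\Phi(x)-\Phi(y)$ and define
$$K_\Phi:E\otimes\Lambda^{n-1}\mathcal A\to\operatorname{Hom}(E,\Lambda^n\mathcal A),\qquad x\otimes\theta\mapsto\big(y\mapsto\Phi(x,y)\wedge\theta\big).$$
The map $K_\Phi$ is linear in $\Phi$. For a single product $\Phi(x)=a(x)b(x)w$, its image lies in $\operatorname{span}(a,b)\otimes(w\wedge\Lambda^{n-1}\mathcal A)$. So $r$ multiplications give $\operatorname{rank}K_\Phi\le2r\binom{2n-2}{n-1}$, and this bound passes to limits.

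Read the columns of $A$ and $B$ as polynomials $f_j,g_j\in\mathcal P$. Then $\Phi=\sum_jf_jg_j$ is a linear function of $AB^t$. Its map $K_\Phi$ is a direct sum of $2m$ copies of
$$K:\mathcal P\otimes\Lambda^{n-1}\mathcal A\to\operatorname{Hom}(\mathcal P,\Lambda^n\mathcal A),\qquad f\otimes\theta\mapsto(g\mapsto fg\wedge\theta).$$

We show that $K$ is onto. Take nonzero $f\in\mathcal P$ and $\lambda\in\mathcal P^*$, and let $\theta$ span $\Lambda^{n-1}(f\ker\lambda)$. Then $K(f\otimes\theta)$ is $\lambda$ times a generator of $\Lambda^n(f\mathcal P)$. Now let $f$ vanish at $n-1$ of the points $1,\dots,2n-1$. Then $f\mathcal P$ is spanned by the Lagrange basis polynomials of the other $n$ points. These choices of $f$ give a basis of $\Lambda^n\mathcal A$, so $K$ is onto. Therefore
$$r\ge mn\binom{2n-1}{n}\Big/\binom{2n-2}{n-1}=(2n-1)m.\qedhere$$
\end{proof}

By (a), any real reduction of square $XX^t$ to square products and recursive calls of sizes $n_\rho$ has $\sum n_\rho^2\ge n^2$. So nothing can be saved at exponent $2$, and Algorithm \ref{alg} covers every exponent at which a saving is possible.

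\subsection{Wide matrices: number of multiplications}

A \emph{block scheme} treats the entries of $X$ as matrices, as RXTX does. It forms products $UV^t$, where $U$ and $V$ are linear combinations of blocks. Its outputs are linear combinations of these products and their transposes.

\begin{theorem}\label{t:wide}
Let $L\ge2$ and $m=L^{n^2}$. There is a block scheme for $n\times m$ block matrices, with rational coefficients, that computes $XX^t$ using at most
$$nm+n^2(n+2)\,m/L$$
products. Consequently, for fixed $n$ and all $m$,
$$nm\le G(n,m)\le nm+O(m^{1-1/n^2}),$$
and every limit point of $G(n,m)/M(n,m)$ as $m\to\infty$ lies in $\big[\frac12,\frac n{2n-1}\big]$.
\end{theorem}
\begin{proof}
For an $nm\times nm$ matrix $F$ write $\langle F\rangle=\sum F_{ip,lq}X_{ip}X_{lq}^t$. Then $\langle F\rangle$ costs at most $\operatorname{rank}F$ products, and $\langle F^t\rangle=\langle F\rangle^t$. The blocks of $XX^t$ are $\langle E_{il}\otimes I_m\rangle$, where $E_{il}$ are the matrix units.

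Put $d=n^2$. Let $Z_1,\dots,Z_d$ be the basis formed by the $E_{ii}$ and the $E_{il}\pm E_{li}$ with $i<l$. Each has rank at most $2$ and satisfies $Z_e^t=\sigma_eZ_e$ with $\sigma_e=\pm1$. It is enough to compute all $\langle Z_e\otimes I_m\rangle$.

\emph{Step 1: three $L\times L$ matrices.} Let $N=\operatorname{diag}(1,\dots,L)$. Let $H$ be the skew matrix with $H_{pq}=1/(p-q)$ for $p\ne q$. Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^t$. Comparing entries gives
\begin{equation}\label{e:comm}
HN-NH=I-J.
\end{equation}

The vectors $\mathbf 1,H\mathbf 1,\dots,H^{L-1}\mathbf 1$ span $\R^L$. Otherwise their orthogonal complement is nonzero and $H$-invariant, so $H$ has a complex eigenvector $v$ with $Jv=0$. Since $H$ is skew, $v^*(HN-NH)v=0$. This contradicts $v^*(I-J)v=v^*v>0$.

Put $v_\lambda=(\lambda I-H)^{-1}\mathbf 1$ for $\lambda=1,\dots,L$. Applying $\prod_\mu(\mu I-H)$ to $v_\lambda$ gives $f_\lambda(H)\mathbf 1$, where $f_\lambda(t)=\prod_{\mu\ne\lambda}(\mu-t)$. The $f_\lambda$ form a basis of the polynomials of degree less than $L$. So the $v_\lambda$ form a basis of $\mathbb Q^L$. Choose $u\in\mathbb Q^L$ with $u^tv_\lambda=1$ for all $\lambda$, and let $H'=H+\mathbf 1u^t$. Then $H'v_\lambda=\lambda v_\lambda$. Thus $H'$ is diagonalizable over $\mathbb Q$, and $H-H'$ has rank one.

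\emph{Step 2: one skew operator for all outputs.} Set
$$(D_e,T_e,T'_e)=\begin{cases}(H,\,N,\,N)&\text{if }\sigma_e=1,\\(-N,\,H,\,H')&\text{if }\sigma_e=-1.\end{cases}$$
In both cases $D_e^t=-\sigma_eD_e$ and $T_e^t=\sigma_eT_e$, and \eqref{e:comm} gives $D_eT_e-T_eD_e=I-J$.

Identify $\R^m$ with $(\R^L)^{\otimes d}$. Write $Y^{(e)}$ for a matrix $Y$ acting on the $e$-th factor. Define
$$D=\sum_eZ_e\otimes D_e^{(e)},\qquad\Theta_e=I_n\otimes T_e^{(e)},\qquad\Theta'_e=I_n\otimes(T'_e)^{(e)}.$$
The matrix $D$ is skew, so $\sigma_e(D\Theta_e)^t=-\Theta_eD$. Every summand of $D$ except the $e$-th commutes with $\Theta_e$. Hence
$$D\Theta_e+\sigma_e(D\Theta_e)^t=D\Theta_e-\Theta_eD=Z_e\otimes I_m-Z_e\otimes J^{(e)}.$$
With $B_e=D(\Theta_e-\Theta'_e)+\frac12Z_e\otimes J^{(e)}$, this becomes
\begin{equation}\label{e:key}
Z_e\otimes I_m=(D\Theta'_e+B_e)+\sigma_e(D\Theta'_e+B_e)^t.
\end{equation}

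\emph{Step 3: counting.} Each $B_e$ has rank at most $nm/L+2m/L$. So all the $\langle B_e\rangle$ together cost at most $n^2(n+2)m/L$ products.

The $\Theta'_e$ act on different tensor factors, so they have a common rational eigenbasis. Let $\pi_1,\dots,\pi_{nm}$ be its rank-one projections. Each $\langle D\pi_\rho\rangle$ costs one product. Every $\langle D\Theta'_e\rangle$ is a linear combination of these same $nm$ products. By \eqref{e:key}, this gives all outputs.

For general $m$, pad $X$ with zeros to $\lceil m^{1/d}\rceil^d=m+O(m^{1-1/d})$ columns. The lower bound is Theorem \ref{t:lower}(a). Finally, Theorem \ref{t:lower}(b) and \eqref{e:stack} give $(2n-1)m\le M(n,m)\le2nm+o(m)$.
\end{proof}

\subsection{Wide matrices with many rows}

Theorem \ref{t:wide} needs exponentially many columns. A different construction shows that quasi-polynomially many are enough for border algorithms.

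\begin{theorem}\label{t:border}
Let $n\ge2$, let $a=\lceil\log_2n\rceil$, and let $h\ge1$ be an integer. If $m\ge100^{ha^2}$, then
$$nm\le\uG(n,m)\le\frac{nm}{1-(72/73)^h}+\sqrt m.$$
Consequently, if $n\to\infty$ and $\log m/(\log n)^2\to\infty$, then
$$\uG(n,m)\sim nm,\qquad\uM(n,m)\sim2nm.$$
\end{theorem}
\begin{proof}
Steps 1 and 2 give an algorithm within a factor $72$ of the lower bound. Steps 3 and 4 remove this factor.

\emph{Step 1: five products.} Consider the bilinear map on $\R^5\times\R^5$ with outputs
\begin{equation}\label{e:base}
x\cdot y\qquad\text{and}\qquad x_iy_j\quad(i\in\{1,2\},\ j\in\{4,5\}).
\end{equation}
We show that it has border rank at most $5$. Let
$$f_1=(1,1,0,0,-1),\quad f_2=(0,0,1,1,-1),\quad g_4=(1,0,1,0,1),\quad g_5=(0,1,0,1,1).$$
Both $f_1$ and $f_2$ are orthogonal to $g_4$ and $g_5$. So these vectors extend to a pair of dual bases $f_1,\dots,f_5$ and $g_1,\dots,g_5$. With $(e_1,\dots,e_5)=(-1,-1,0,1,1)$, put
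$$\xi=\sum_i\varepsilon^{e_i}x_if_i,\qquad\eta=\sum_j\varepsilon^{-e_j}y_jg_j.$$
The five products $\xi_\rho\eta_\rho$ sum to $x\cdot y$. As $\varepsilon\to0$, the first four of the $\varepsilon^2\xi_\rho\eta_\rho$ tend to $x_1y_4$, $x_1y_5$, $x_2y_4$ and $x_2y_5$.

\emph{Step 2: a wide product inside a tensor power.} Take the tensor power of \eqref{e:base} over the position set $\Pi=[a]\times[a]$, where $[a]=\{1,\dots,a\}$. It has border rank at most $r=5^{a^2}$. Its variables are indexed by words in $[5]^\Pi$. For each $S\subseteq\Pi$, $i\in\{1,2\}^S$ and $j\in\{4,5\}^S$, it has the output
\begin{equation}\label{e:out}
\sum_{w\in[5]^{\Pi\setminus S}}x_{(i,w)}\,y_{(j,w)}.
\end{equation}

Let $t=\lceil(5/2)^a/18\rceil$. Let $S_1,\dots,S_t$ be the graphs of independent uniformly random functions $[a]\to[a]$. Consider pairs $(\rho,w)$ with $\rho\in[t]$ and $w\in[5]^{\Pi\setminus S_\rho}$. Call such a pair \emph{bad} if, for some $\rho'\ne\rho$, the letters of $w$ on $S_{\rho'}\setminus S_\rho$ all lie in $\{1,2\}$ or all lie in $\{4,5\}$. Otherwise call it \emph{good}.

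For fixed $\rho$ and uniform $w$, a given $\rho'$ makes the pair bad with probability at most
$$2\,\mathbb E\,(2/5)^{|S_{\rho'}\setminus S_\rho|}=2\Big(\frac25\Big)^a\Big(1+\frac3{2a}\Big)^a<9\Big(\frac25\Big)^a.$$
By a union bound over the $t-1$ choices of $\rho'$, the pair is good with probability at least $1/2$. So we can fix the $S_\rho$ such that the number $m_0$ of good pairs satisfies
$$m_0\ge\tfrac12\,t\,5^{a^2-a}\ge\frac r{36\cdot2^a}.$$

Let $A$ and $B$ be $2^a\times m_0$ matrices with columns indexed by the good pairs. Identify each $S_\rho$ with $[a]$, so that the words $i$ and $j$ index the rows of $A$ and $B$. For each good pair $c=(\rho,w)$, set $x_{(i,w)}=A_{ic}$ and $y_{(j,w)}=B_{jc}$. Set all other variables to zero.

By goodness, $\rho$ is the only index for which the word $(i,w)$ has all its letters on $S_\rho$ in $\{1,2\}$. The same holds for $(j,w)$ and $\{4,5\}$. So no variable is assigned twice, and for $S=S_\rho$ only the good pairs $(\rho,w)$ contribute to \eqref{e:out}. Summing \eqref{e:out} over $\rho$ gives $(AB^t)_{ij}$. Since $n\le2^a<2n$, we obtain
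\begin{equation}\label{e:seed}
nm_0\le\uG(n,m_0)\le r\le72\,nm_0.
\end{equation}

\emph{Step 3: recovering the surplus products.} For quadratic maps, write $\Phi\trianglelefteq\Psi$ if $\Phi$ is a limit of maps $\beta\circ\Psi\circ\alpha$ with $\alpha,\beta$ linear. This relation is transitive and respects direct sums. Write $q\odot\Psi$ for the direct sum of $q$ copies of $\Psi$. Let $\Gamma_m$ be the map $X\mapsto XX^t$ on $\R^{n\times m}$. Let $\Delta_g$ be the inner product $\R^g\times\R^g\to\R$. Then $\uG(n,m)\le q$ means $\Gamma_m\trianglelefteq q\odot\Delta_1$.

Put $q=r+nm_0$. We claim that for every $g\ge1$,
\begin{equation}\label{e:recycle}
\Gamma_{m_0g}\oplus\Delta_{rg}\ \trianglelefteq\ q\odot\Delta_g.
\end{equation}

Let $\Phi(X)=\sum_{\rho\le r}u_\rho(X)v_\rho(X)\,w_\rho$ be an approximation to $\Gamma_{m_0}$ with $r$ products. The quadratic form $-\sum_\rho u_\rho v_\rho$ has $nm_0$ variables, so it is a sum of $nm_0$ signed squares. Append these as products with $w_\rho=0$. Now $\sum_{\rho\le q}u_\rho v_\rho=0$.

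Thus the subspace $U=\{(u(X),v(X))\}$ is totally isotropic for the form $u\cdot v$ on $\R^q\times\R^q$, which has signature $(q,q)$. Hence $U^\perp/U$ has signature $(q-\dim U,\,q-\dim U)$, and $q-\dim U\ge r$. So there is a linear map $(y,y')\mapsto(u',v')$ from $\R^r\times\R^r$ into $U^\perp$ with $u'\cdot v'=y\cdot y'$. The products $p_\rho=(u_\rho+\varepsilon u'_\rho)(v_\rho+\varepsilon v'_\rho)$ satisfy
$$\sum_\rho p_\rho=\varepsilon^2\,y\cdot y',\qquad\sum_\rho p_\rho w_\rho=\Phi(X)+O(\varepsilon).$$

Sum these identities over $g$ independent copies of $(X,y,y')$. Each $p_\rho$ becomes an inner product of length $g$. Letting $\varepsilon\to0$ and then $\Phi\to\Gamma_{m_0}$ proves \eqref{e:recycle}.

\emph{Step 4: iteration.} Start from $q^h\odot\Delta_1$. At stage $j=0,\dots,h-1$ we hold $q^{h-j}$ copies of $\Delta_{r^j}$. Apply \eqref{e:recycle} to them in groups of $q$. This yields $q^{h-1-j}$ copies of $\Gamma_{m_0r^j}$, together with the inner products for the next stage. The sum of all these Gram matrices is the Gram matrix of
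$$m_h=m_0\sum_{j<h}q^{h-1-j}r^j=\frac{q^h-r^h}n$$
columns. So $\uG(n,m_h)\le q^h$.

By \eqref{e:seed}, $r/q\le72/73$ and $q\le2r\le10^{a^2}$. In particular $q^h\le\sqrt m$. Splitting the $m$ columns into groups of at most $m_h$ gives
$$\uG(n,m)\le\Big(\frac m{m_h}+1\Big)q^h\le\frac{nm}{1-(72/73)^h}+\sqrt m.$$
The remaining claims follow from Theorem \ref{t:lower} and \eqref{e:stack}.
\end{proof}

The scale $(\log n)^2$ matches the recent rectangular exponents. For $m=n^\kappa$ with $\kappa\ge1$, the exponent of $M(n,m)$ is at most $1+\kappa+1/(4\kappa)$ \cite{uzn,abz}, and these bounds are reported to be tight \cite{vw}. Border rank is at least $n$ raised to this exponent, and at most $2\uM(n,m)$. Granting tightness, we get
$$\uG(2n,m)\ge\tfrac12\,nm\cdot2^{(\log_2n)^2/(4\log_2m)}\qquad(m\ge n).$$
So even $O(nm)$ multiplications would be impossible when $\log m=o((\log n)^2)$. None of our theorems depends on this remark.

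\section{Design Methodology}

\subsection{Working around positivity}
Over $\mathbb C$, two squares cost one product, because $x^2+y^2=(x+iy)(x-iy)$. Theorem \ref{t:lower}(a) rules this out over $\R$. Our two main identities deal with the obstruction in different ways.

Algorithm \ref{alg} moves the obstruction into a cheap term. The symmetric part of $(X-S)(X+S)^t$ is $XX^t-SS^t$. A block diagonal $S$ is enough to make the rows of $X-S$ sum to zero. Removing one block from each dimension saves about $\tau k^{\tau-1}$ block products, while the corrections cost only about $5k$.

Theorem \ref{t:wide} pays for the $nm$ products that positivity demands and reads every output from them. It is a discrete integration by parts. For rapidly decaying functions $x_1,\dots,x_n$ of variables $t_e$, and symmetric matrices $Z_e$,
$$\int x^tZ_e\,x\;dt=-2\int t_e\;x^t\Big(\sum_fZ_f\,\partial_fx\Big)\,dt.$$
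The right side uses $n$ products at each point, and they do not depend on $e$.

\subsection{Example: a 3-by-3 matrix}
Take $k=3$ with scalar entries. Let the middle row of $X$ be $(x,y,z)$, with sum $s$. Lines 6 and 7 of Algorithm \ref{alg} give
$$C_{22}=x(x-z)+(y-s)(y+s-z)+s^2=x^2+y^2+z^2.$$
The first two terms form one entry of a single $2\times2$ matrix product. Its other three entries give $C_{12}$, $C_{13}$ and $C_{23}$, after one correction each.

\section{Conclusion}
Over the reals, $XX^t$ is cheaper than a general product even when both are computed optimally. For wide matrices it costs one multiplication per entry, and the saving tends to a factor of two. These wide results do not count additions, and we make no claim about practical running time. For square matrices the saving also holds for total operations, but it is small and is proved only for infinitely many $n$. We do not know whether the ratio for square matrices also tends to $1/2$.

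\end{document}
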